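# The Exact Error Exponent of Relevant Subset Designs in Nonlinear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lane (2021) proposed adapting the design of a nonlinear experiment to ancillary statistics. In simulations, such designs outperformed even the locally optimal design computed at the true parameter. The advantages proved so far are of second order. This work shows that for a confidence band of fixed width the advantage is of first order, and determines the best that adaptation can achieve. In smooth nonlinear models with regular, minimally supported $D$-optimal designs, the optimal exponential rate of noncoverage over all sequential designs and all bands is found exactly for every sufficiently small width. It depends on the mean function only through the number of parameters, and a one-step ahead design attains it. If the errors have positive statistical curvature, this design needs a fixed fraction fewer observations than every fixed design, including one tailored to the true parameter, and than the usual plug-in adaptive design.

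## 1. Introduction

In a location family the residuals about the maximum likelihood estimate (MLE) are ancillary. Fisher (1934) proposed restricting inference to samples with the same residuals, the *relevant subset*. Efron and Hinkley (1978) showed that observed information measures the precision available there. Some relevant subsets are less informative than others, and a sequential experimenter can return to the design points that have been unlucky.

What this is worth depends on the criterion. In a typical sample, observed and expected information differ by a relative amount of order $n^{-1/2}$, and the relative effect on variance is of order $n^{-1}$. A confidence statement of fixed width, however, fails only in atypical samples. In those samples the observed information can fall short by a constant factor.

### 1.1 Optimal Design

Responses follow the model
$$y(t)=\eta(x(t),\theta)+\varepsilon(t),\qquad t=1,\dots,n.$$
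The errors are independent with known density $f$. The parameter space $\Theta\subset\mathbb R^p$ is compact, with $p\ge2$. The design region $\mathcal X\subset\mathbb R^s$ is a finite union of disjoint compact rectangles, single points included. The function $\eta$ is infinitely differentiable near $\mathcal X\times\Theta$.

A *design* is any rule, possibly randomized, that selects $x(t)$ from the earlier data. It is *fixed* if it does not use the responses. A *band* is $\hat\eta\pm\delta$, where $\hat\eta$ is any continuous function on $\mathcal X$ computed from the data. Its noncoverage probability is
$$\alpha_n(\theta)=P_\theta\Big\{\max_{x\in\mathcal X}|\hat\eta(x)-\eta(x,\theta)|\ge\delta\Big\}.$$

If $\sup_\theta\alpha_n(\theta)=e^{-nI+o(n)}$, then confidence $1-\alpha$ requires about $\log(1/\alpha)/I$ observations as $\alpha\to0$. A ratio of exponents is therefore a ratio of sample sizes. Estimators have long been compared in this way [Bahadur (1960), Sievers (1978), Kester and Kallenberg (1986)]. The band criterion corresponds to $D$-optimality, since a $D$-optimal design minimizes the largest variance of the fitted response [Kiefer and Wolfowitz (1960)].

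In nonlinear models the traditional benchmark is the fixed locally optimal design (FLOD) at the true parameter [Chernoff (1953)]. An adaptive optimal design (AOD) substitutes the current estimate for that parameter [Box and Hunter (1965)]. Such designs can match the benchmark in asymptotic variance [Chaudhuri and Mykland (1993), Freise, Gaffke and Schwabe (2021)].

### 1.2 Relevant Subset Designs

A relevant subset design (RSD) also responds to the ancillary statistics. Lane (2019, 2020) developed designs of this kind based on observed information. Lane (2021) treated nonlinear regression, where the RSD beat the AOD in all of the simulations and the FLOD in nearly all. Lane (2022) proved that adaptation lowers a conditional Cramér–Rao type bound by a term of order $n^{-2}$. These results give neither a first order gain nor a limit on what all adaptive designs can achieve.

Error exponents under adaptive sampling have mainly been studied for testing and selection. With two hypotheses adaptation does not help [Hayashi (2009)]. With three it can: Nitinawarat, Atia and Veeravalli (2013) give an example, together with general upper and lower bounds. In best arm identification, Komiyama, Tsuchiya and Honda (2022) express the minimax exponent as a limit of optimization problems of growing dimension. Imbens, Qin and Wager (2025) show that adaptation can dominate uniform allocation in that problem.

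### 1.3 Summary of Contributions

Theorem 3.1 gives the optimal exponent over all designs and bands. For symmetric errors and every sufficiently small $\delta$ it equals
$$-\log\int f(y)^{1-1/p}\,\{f(y-\delta)f(y+\delta)\}^{1/(2p)}\,dy. \tag{1}$$
In contrast, a fixed design has exponent at most
$$-\frac1p\log\int\{f(y-\delta)f(y+\delta)\}^{1/2}\,dy, \tag{2}$$
even if the parameter is known to within $O(\delta)$. Adaptation moves the factor $1/p$ inside the integral. The gap between (1) and (2) is the slack in Hölder's inequality, and its leading term is proportional to the squared statistical curvature.

Formula (1) is exact at fixed $\delta$, although the mean function is nonlinear and the optimal support must be learned from the data. The theorem also covers skewed and heavy-tailed errors. Theorem 3.2 shows that the AOD does not obtain the gain.

Section 2 defines the information measure. Section 3 states the main results, and Section 4 gives the optimal design. Section 5 verifies the conditions for the three mean functions and three error distributions of Lane (2021). Proofs are in Section 7.

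## 2. Information at a Fixed Precision

Write $\ell=\log f$ and $f_a(y)=f(y-a)$, and let $D$ denote Kullback–Leibler divergence. Put
$$F_R(y)=\max_{|a|\le R}f_a(y),\qquad G_{R,k}(y)=\max_{1\le j\le k}\ \max_{|a|\le R}|\ell^{(j)}(y-a)|.$$

**Condition 1.** The density $f$ is positive and infinitely differentiable. For each $R$ and $k$ there is a $c>0$ with $\int F_R\exp(cG_{R,k})\,dy<\infty$.

The Fisher information $\mu$ and the statistical curvature $\gamma$ of Efron (1975) are given by
$$\mu=\mathrm E[\ell'(\varepsilon)^2]=-\mathrm E[\ell''(\varepsilon)],\qquad \mu^2\gamma^2=\min_b\mathrm{Var}[\ell''(\varepsilon)-b\,\ell'(\varepsilon)].$$
The curvature vanishes only if $\ell''-b\ell'$ is constant for some $b$. Up to affine changes of variable, this leaves the normal and log-gamma distributions.

For a probability measure $\nu$ on $\mathbb R$ with bounded support, define
$$H(\nu)=-\log\int\exp\Big\{\int\ell(y-a)\,\nu(da)\Big\}dy .$$
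This is the negative logarithm of a weighted form of the affinity of Matusita (1967). It is unchanged when $\nu$ is translated. Let $q_\nu$ be the density proportional to the integrand. For any density $q$, direct substitution gives
$$\int D(q\|f_a)\,\nu(da)=H(\nu)+D(q\|q_\nu). \tag{3}$$

Let $[b]$ be the point mass at $b$. The Chernoff (1952) information between $f_\delta$ and $f_{-\delta}$ is
$$C(\delta)=\max_{0\le\lambda\le1}H(\lambda[\delta]+(1-\lambda)[-\delta]).$$
Its counterpart for adaptive designs is
$$I_p(\delta)=\min_{|a|\le\delta}\ \max_{0\le\lambda\le1}h(\lambda,a),$$
where
$$h(\lambda,a)=H\Big(\frac{p-1}{p}[0]+\frac\lambda p[a+\delta]+\frac{1-\lambda}p[a-\delta]\Big).$$

**Proposition 2.1.** *Under Condition 1, for small $\delta$ the function $h$ has a unique saddle point $(\lambda_\delta,a_\delta)$ in $[0,1]\times[-\delta,\delta]$. It satisfies $\lambda_\delta=\frac12+O(\delta)$ and $a_\delta=O(\delta^2)$. Further, $C(0)=0$, $C'(\delta)=\mu\delta+O(\delta^2)$, and*
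$$I_p(\delta)=\frac{C(\delta)}p+\frac{p-1}{8p^2}\gamma^2\mu^2\delta^4+O(\delta^5). \tag{4}$$

If $f$ is even, uniqueness forces the saddle point to be $(\frac12,0)$. Then $I_p(\delta)$ and $C(\delta)/p$ reduce to (1) and (2).

## 3. Relevant Subset Design

### 3.1 Optimal Design

Let $\dot\eta$ be the gradient of $\eta$ in $\theta$. A coordinate of a point of $\mathcal X$ is *free* if it lies in the interior of the corresponding side of its rectangle.

**Condition 2.** For each $\theta\in\Theta$ there are points $x_j=x_j(\theta)\in\mathcal X$, $j=1,\dots,p$, with the following properties.

(a) The vectors $\dot\eta(x_j,\theta)$ are linearly independent. Define the Lagrange functions $L_j$ by $\dot\eta(z,\theta)=\sum_jL_j(z)\dot\eta(x_j,\theta)$. Then $V(z)=\sum_jL_j(z)^2<1$ for $z\in\mathcal X\setminus\{x_1,\dots,x_p\}$.

(b) At each $x_j$ the Hessian of $V$ in the free coordinates is negative definite. The derivative of $V$ is nonzero in each coordinate that is an endpoint of a side of positive length.

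(c) No other point of $\Theta$ has the same mean responses as $\theta$ at $x_1,\dots,x_p$.

The function $pV$ is the variance function of the design with equal weights on $x_1,\dots,x_p$. By the Kiefer–Wolfowitz theorem, (a) makes this design the FLOD for the $D$-criterion. Part (b) says that the maxima of the variance function are nondegenerate, and (c) says that the FLOD identifies $\theta$. Minimal support is common in nonlinear models [Yang (2010)].

### 3.2 Optimal Relevant Subset Design

**Theorem 3.1.** *Assume Conditions 1 and 2, and let $\theta_0$ be an interior point of $\Theta$. There are $\delta_0>0$ and $K<\infty$ such that the following hold for all $0<\delta\le\delta_0$ and $n\ge2$.*

*(i) The design and band of Algorithm 1, which do not involve $\theta_0$, satisfy*
$$\sup_{\theta\in\Theta}\alpha_n(\theta)\le\exp\{-nI_p(\delta)+K\sqrt{n\log n}\}.$$

*(ii) Every design and band satisfy*
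$$\sup_{|\theta-\theta_0|\le K\delta}\alpha_n(\theta)\ge\exp\{-nI_p(\delta)-K\sqrt n\}.$$

*(iii) Every fixed design and band satisfy*
$$\sup_{|\theta-\theta_0|\le K\delta}\alpha_n(\theta)\ge\exp\{-nC(\delta)/p-K\sqrt n\}.$$

In (ii) and (iii) both the design and the band may depend on $\theta_0$. Thus (iii) applies to the FLOD at $\theta_0$, and (i) and (ii) together show that knowing $\theta_0$ would not improve the adaptive exponent.

As the confidence level tends to one, a fixed design needs more observations than Algorithm 1 by a factor of at least
$$\frac{pI_p(\delta)}{C(\delta)}=1+\frac{p-1}{4p}\gamma^2\mu\delta^2+O(\delta^3). \tag{5}$$
For $N(0,\sigma^2)$ errors, $I_p(\delta)=C(\delta)/p=\delta^2/(2p\sigma^2)$. In that case the theorem says that the local benchmark is attained exactly, with no loss in the exponent from learning $\theta$.

Next consider the AOD that proceeds in runs of $p$ observations. Each run is placed at $x_1(\hat\theta),\dots,x_p(\hat\theta)$, where $\hat\theta$ is an MLE over $\Theta$ from the earlier runs. The first run uses an arbitrary point of $\Theta$.

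**Theorem 3.2.** *In the setting of Theorem 3.1, suppose that for some $c>0$*
$$\sum_j\{\eta(x_j(\theta'),\theta)-\eta(x_j(\theta'),\theta_0)\}^2\ge c|\theta-\theta_0|^2\qquad(\theta,\theta'\in\Theta). \tag{6}$$
*Then there is a constant $K$ such that, for all small $\delta$, any bands following the AOD satisfy*
$$\limsup_{n\to\infty}\ -\frac1n\log\sup_{|\theta-\theta_0|\le K\delta}\alpha_n(\theta)\le\frac{C(\delta)}p+K\delta^5 .$$

By (4), the AOD is strictly suboptimal when $\gamma>0$ and $\delta$ is small.

### 3.3 An Equivalence Theorem

No band can cover both members of an ordered pair in
$$\mathcal P=\Big\{(\theta,\theta')\in\Theta^2:\ \max_x\,[\eta(x,\theta)-\eta(x,\theta')]\ge2\delta\Big\}.$$
Take $\lambda=\lambda_\delta$. For a finitely supported probability measure $\rho$ on $\mathcal P$, put
$$\nu(x,\rho)=\sum_{(\theta,\theta')}\rho(\theta,\theta')\big\{\lambda[\eta(x,\theta)]+(1-\lambda)[\eta(x,\theta')]\big\}.$$
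The function $x\mapsto H(\nu(x,\rho))$ plays the role of the sensitivity function. Like the classical one, it has a minimax value that depends on the mean function only through $p$.

**Theorem 3.3.** *In the setting of Theorem 3.1, for all small $\delta$,*
$$\min_\rho\ \max_{x\in\mathcal X}H(\nu(x,\rho))=I_p(\delta).$$
*The minimum is attained by the uniform measure on $p$ pairs lying within $O(\delta)$ of $\theta_0$.*

**Remark 1.** The proof weights the $j$th support point by $1/B_j$. Here $B_j$ is a second difference, at spacing $\delta$, of the log likelihood per observation at that point. It depends only on the distribution of the residuals, and is a finite difference version of observed information. The weighting thus balances the information in the relevant subsets, which is the principle behind Lane's designs.

## 4. One-Step Ahead Optimal Relevant Subset Design

Let $\mathcal L_t$ be the likelihood of the first $t$ observations, with $\mathcal L_0=1$. Let $\mathcal P_n$ be a maximal $n^{-1}$-separated subset of $\mathcal P$, and put $\beta=(\log n/n)^{1/2}$.

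**Algorithm 1.**

1. After $t$ observations, define a probability measure on $\mathcal P_n$ by
$$\rho_t(\theta,\theta')\propto\{\mathcal L_t(\theta)^\lambda\mathcal L_t(\theta')^{1-\lambda}\}^\beta .$$
2. Take $x(t+1)$ to be the lexicographically first maximizer of $H(\nu(x,\rho_t))$.
3. Repeat steps 1 and 2 for $t=0,\dots,n-1$.
4. Put $\tau=\max_{\mathcal P}\min\{\mathcal L_n(\theta),\mathcal L_n(\theta')\}$ and $\hat\Theta=\{\theta\in\Theta:\mathcal L_n(\theta)\ge2\tau\}$. Let $\hat\eta(x)$ be the midrange of $\eta(x,\cdot)$ over $\hat\Theta$, or zero if $\hat\Theta$ is empty.

The weights favor pairs that the data have not yet separated. These lie in the directions in which the observed likelihood is flattest.

**Proposition 4.1.** *Assume Condition 1. Take any $\lambda\in(0,1)$ and any $\delta>0$ for which $\mathcal P$ is nonempty, and let $J=\inf_\rho\max_xH(\nu(x,\rho))$. For $n\ge2$, Algorithm 1 satisfies*
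$$\sup_{\theta\in\Theta}\alpha_n(\theta)\le\exp\{-nJ+K\sqrt{n\log n}\},$$
*where $K$ does not depend on $n$, $\delta$ or $\lambda$.*

**Remark 2.** The proof uses a potential function of a kind familiar from approachability and exponential weighting [Blackwell (1956), Cesa-Bianchi and Lugosi (2006)] and from coding with feedback [Berlekamp (1964)]. In general such an argument gives only a lower bound on the exponent. The main work here is to evaluate $J$ and to show that no design exceeds it.

## 5. Examples

### 5.1 Mean Functions

Let $\mathcal X=[0,x_{\max}]$, and let $\Theta$ be a compact set of vectors with positive coordinates.

**Proposition 5.1.** *Condition 2 and (6) hold for the following mean functions.*

1. *The Michaelis–Menten function $\theta_1x/(\theta_2+x)$.*
2. *The decay function $\theta_1(1-e^{-\theta_2x})$.*
3. *The compartmental function $\theta_1(e^{-\theta_2x}-e^{-\theta_3x})$ with $\theta_2<\theta_3$, provided that for no $\theta\in\Theta$ is $x_{\max}$ the largest support point of the FLOD on $[0,\infty)$.*

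Minimal support is already known in these models; see Li and Majumdar (2009) for the third. The proof also checks nondegeneracy. In the theophylline example of Lane (2021), $x_{\max}=48$ and the largest support point is about $18.4$ [Atkinson et al. (1993)]. The proviso therefore holds near the fitted parameter.

### 5.2 Error Distributions

Condition 1 holds for the three distributions below, each taken with unit scale. The derivatives of $\ell$ are bounded for the first and third, and are polynomials of degree at most three for the second. The last column multiplies $(1-1/p)\delta^2$ in (5).

| Distribution | $f(y)\propto$ | $\mu$ | $\gamma^2$ | $\gamma^2\mu/4$ |
|---|---|---|---|---|
| Cauchy | $(1+y^2)^{-1}$ | $1/2$ | $5/2$ | $0.31$ |
| Exponential power | $e^{-y^4/4}$ | $2.03$ | $1.19$ | $0.60$ |
| $q$-Gaussian, $q=3/2$ | $(1+y^2/4)^{-2}$ | $1/2$ | $5/8$ | $0.08$ |

The gain is modest for narrow bands. The following case, in which $\delta$ need not be small, shows that it can be large.

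**Proposition 5.2.** *Let $\mathcal X$ consist of $p$ points, and let $e_1,\dots,e_p$ be the coordinate vectors. Suppose that for some $\mathbf m$ each of the mean vectors $\mathbf m\pm\delta e_i$ occurs in $\Theta$. If $f$ is even, log-concave and satisfies Condition 1, then the three bounds of Theorem 3.1 hold with $\lambda=\frac12$ and with suprema over $\Theta$.*

*For $f(y)\propto\exp(-y^\zeta/\zeta)$ and $0<\delta<1$, the ratio $pI_p(\delta)/C(\delta)$ tends to $p$ as $\zeta\to\infty$ through even integers.*

## 6. Discussion

For fixed-width bands, the limit of efficiency in these nonlinear models is $I_p(\delta)$. When the errors have positive curvature and $\delta$ is small, neither the FLOD nor the AOD reaches it. This establishes, for the noncoverage exponent, the advantage of relevant subset design that Lane (2021) observed for other criteria.

The results have limits. The error density is known, $\delta_0$ is not explicit, and the comparison concerns confidence levels tending to one. No claim is made about mean square error, or about the exponent of Lane's particular algorithm. Algorithm 1 uses $O(n^{2p})$ pairs, so a cheaper optimal rule would be useful. Models whose FLOD has more than $p$ support points are not covered.

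## 7. Technical Details

Take $R=1+\max_{\mathcal X\times\Theta}|\eta|$, $F=F_R$ and $G=G_{R,3}$. The constant $K$ may change from line to line. It never depends on $n$, $\delta$, the design, $\nu$ or $\rho$.

For $\nu$ supported in $[-R,R]$, write $k_\nu(a)=D(q_\nu\|f_a)$. Since $f$ is positive and continuous, $H(\nu)$ is uniformly bounded. Hence
$$q_\nu\le KF,\qquad|\log(q_\nu/f_a)|\le K(1+G)\quad(|a|\le R). \tag{7}$$
Condition 1 permits differentiation under the integral, so $k_\nu''(a)=-\int q_\nu(y)\ell''(y-a)\,dy$. For $a,b\in[-R,R]$,
$$|k_\nu''(a)-\mu|\le K\{|a-b|+k_\nu(b)^{1/4}\}, \tag{8}$$
$$|a-b|^2\le K\{k_\nu(a)+k_\nu(b)\}. \tag{9}$$

For (8), replacing $a$ by $b$ costs at most $K|a-b|$. By Cauchy–Schwarz, replacing $q_\nu$ by $f_b$ then costs at most $K\|q_\nu-f_b\|_1^{1/2}$, and Pinsker's inequality applies. For (9), comparing the probabilities of $(-\infty,0]$ gives $\|f_a-f_b\|_1\ge|a-b|\min_{[-R,R]}f$. Now use the triangle inequality and Pinsker's inequality.

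### 7.1 Proof of Proposition 2.1

By Condition 1, $H(\sum_i\pi_i[b_i])$ is smooth in the weights and locations. Taylor expansion shows that it equals $\frac\mu2\mathrm{Var}_\pi(b)+O(\max_i|b_i|^3)$.

Put $\lambda=(1+t)/2$ and $a=\delta w$. Then $h/\delta^2$ extends smoothly to $\delta=0$, where it equals
$$\frac\mu2\Big\{\frac{1+w^2+2wt}{p}-\frac{(w+t)^2}{p^2}\Big\}.$$
This quadratic is strictly convex in $w$, strictly concave in $t$, and stationary at the origin. For small $\delta$ the convexity and concavity persist on $[-1,1]^2$. The implicit function theorem gives a stationary point with $t,w=O(\delta)$, which is therefore the unique saddle point.

The same argument applies to $C$, with limit $\frac\mu2(1-t^2)$. Thus $C(\delta)/\delta^2$ is smooth with value $\mu/2$ at zero, and the maximizing weight is $\lambda_C=\frac12+O(\delta)$.

For (4), let
$$Z=\lambda\ell(\varepsilon-a-\delta)+(1-\lambda)\ell(\varepsilon-a+\delta)-\ell(\varepsilon).$$
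Then $h(\lambda,a)=-\log\mathrm Ee^{Z/p}$, while $C_\lambda:=H(\lambda[\delta]+(1-\lambda)[-\delta])=-\log\mathrm Ee^Z$. If $t,w=O(\delta)$ and $b=2(w+t)/\delta$, then
$$Z=\tfrac12\delta^2\{\ell''(\varepsilon)-b\ell'(\varepsilon)\}+O(\delta^3G(\varepsilon)).$$
Expanding both cumulant generating functions gives
$$h(\lambda,a)-\frac{C_\lambda}p=\frac{p-1}{8p^2}\,\delta^4\,\mathrm{Var}[\ell''(\varepsilon)-b\ell'(\varepsilon)]+O(\delta^5).$$
The lower bound in (4) follows from $I_p\ge h(\lambda_C,a_\delta)$. The upper bound follows from $I_p\le h(\lambda_\delta,a)$ and $C_{\lambda_\delta}\le C$, with $a$ chosen so that $b$ minimizes the variance. ∎

The stationarity equations are needed below. Let $q^*$ be the density $q_\nu$ at the saddle point, and put $k(b)=D(q^*\|f_b)$. Stationarity in $\lambda$ gives $k(a_\delta+\delta)=k(a_\delta-\delta)$. Stationarity in $a$ gives
$$\lambda_\delta k'(a_\delta+\delta)+(1-\lambda_\delta)k'(a_\delta-\delta)=0.$$
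Translation invariance of $H$ gives $\int k'\,d\nu=0$. Together with (3), these imply
$$k'(0)=0,\qquad pI_p(\delta)=(p-1)k(0)+k(a_\delta\pm\delta). \tag{10}$$

Likewise, the density $q_\nu$ at the maximum defining $C(\delta)$ has divergence $C(\delta)$ from both $f_\delta$ and $f_{-\delta}$. It and its translates are called *Chernoff densities*.

### 7.2 Local Coordinates

Fix $\theta^*\in\Theta$. Let $\mathbf x^*=(x_1^*,\dots,x_p^*)$, $L_j$ and $V$ be as in Condition 2. Below, $\mathbf x$ ranges over $p$-tuples near $\mathbf x^*$ that differ from it only in free coordinates. The symbol $\nabla$ denotes differentiation in those coordinates.

Write $\eta(\mathbf x,\theta)$ for the vector of $p$ means, and put $\mathbf m^*=\eta(\mathbf x^*,\theta^*)$. The implicit function theorem gives a smooth, locally unique solution $\vartheta(\mathbf x,\mathbf m)$ of $\eta(\mathbf x,\vartheta)=\mathbf m$. By Condition 2(c) and compactness, no other solution lies in $\Theta$ when $(\mathbf x,\mathbf m)$ is close to $(\mathbf x^*,\mathbf m^*)$.

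Define
$$\Lambda_j(z;\mathbf x,\mathbf m,\mathbf v)=\frac12\int_{-1}^1\frac{\partial}{\partial m_j}\eta\big(z,\vartheta(\mathbf x,\mathbf m+t\mathbf v)\big)\,dt .$$
These functions are smooth and even in $\mathbf v$. They equal $L_j$ at $(\mathbf x^*,\mathbf m^*,0)$, and they always satisfy $\Lambda_j(x_i)=1\{i=j\}$. Moreover,
$$\eta(z,\vartheta(\mathbf x,\mathbf m+\mathbf v))-\eta(z,\vartheta(\mathbf x,\mathbf m-\mathbf v))=2\sum_jv_j\Lambda_j(z). \tag{11}$$
Let $g_i(\mathbf x,\mathbf m,\mathbf v)$ be the value of $\nabla_z\Lambda_i$ at $z=x_i$.

**Lemma 7.1.** *There are $\kappa\in(0,1)$ and disjoint convex neighborhoods $U_i$ of $x_i^*$ in $\mathcal X$ with the following property. Suppose that $\mathbf x$ is close enough to $\mathbf x^*$, each $u_j$ is close enough to $L_j$ in $C^2(\mathcal X)$, and $u_j(x_i)=1\{i=j\}$. Then $\sum_ju_j^2\le1-\kappa$ outside $\bigcup_iU_i$. For $z\in U_i$, $u_i(z)\ge\frac12$ and*
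$$u_i(z)^2+(1+\kappa)\sum_{j\ne i}u_j(z)^2\le1+2\nabla u_i(x_i)\cdot(z-x_i)-\kappa|z-x_i|^2. \tag{12}$$

*Proof.* The left side of (12) has value $1$ and free gradient $2\nabla u_i(x_i)$ at $x_i$. It is $C^2$-close to $V$ when $\kappa$ is small.

Split $w=z-x_i$ into its free part $w'$ and the remainder $w''$. By Condition 2(b) and Taylor's theorem, there is a $c>0$ such that near $x_i^*$ the left side is at most
$$1+2\nabla u_i(x_i)\cdot w'-c|w''|-c|w'|^2+K|w''||w|.$$
This gives (12) on a small $U_i$ for every small $\kappa$. The other claims follow from continuity and Condition 2(a), after decreasing $\kappa$. ∎

**Lemma 7.2.** *There is a smooth map $\chi(\theta,\mathbf a,\delta)$, defined near $(\theta^*,0,0)$ and even in $\delta$, with $\chi(\theta^*,0,0)=\mathbf x^*$, such that $\mathbf x=\chi(\theta,\mathbf a,\delta)$ solves*
$$g_i\big(\mathbf x,\ \eta(\mathbf x,\theta)+a_ie_i,\ \delta e_i\big)=0,\qquad i=1,\dots,p. \tag{13}$$
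*For $\theta\in\Theta$ near $\theta^*$, the support of the FLOD is $\chi(\theta,0,0)$.*

*Proof.* At $(\theta^*,0,0)$ the left side of (13) is $\nabla L_i(x_i)$, with the Lagrange functions formed at the nodes $\mathbf x$. It vanishes at $\mathbf x^*$, because $\nabla V(x_i^*)=2\nabla L_i(x_i^*)=0$.

Differentiating the definition of the Lagrange functions gives $\partial L_i(z)/\partial x_j=-L_j(z)\nabla L_i(x_j)$. For a displacement $(w_1,\dots,w_p)$, put $b_{ij}=\nabla L_j(x_i^*)\cdot w_i$. The quadratic form of the Jacobian of (13) in $\mathbf x$ is
$$\sum_iw_i^T\nabla^2L_i(x_i^*)w_i-\sum_{i\ne j}b_{ij}b_{ji}=\frac12\sum_iw_i^T\nabla^2V(x_i^*)w_i-\sum_{i<j}(b_{ij}+b_{ji})^2 .$$
This is negative definite, so the implicit function theorem gives $\chi$. Evenness in $\delta$ follows from local uniqueness.

Finally, apply Lemma 7.1 to the Lagrange functions at $\theta$ with nodes $\chi(\theta,0,0)$. Their squares sum to less than one away from the nodes. By the Kiefer–Wolfowitz theorem these nodes support the unique FLOD. ∎

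### 7.3 Proof of Theorem 3.3

**Lower bound.** Suppose that along a sequence $\delta\to0$ there are measures $\rho$ with
$$\max_zH(\nu(z,\rho))<I_p(\delta). \tag{14}$$
Write $k_z=k_{\nu(z,\rho)}$. By (3), $\int k_z\,d\nu(z,\rho)=H(\nu(z,\rho))\le K\delta^2$.

*Step 1: localization.* By (9), the variance of $\nu(z,\rho)$ is at most $K\delta^2$ for every $z$. Mix the two marginals of $\rho$ with weights $\lambda$ and $1-\lambda$, and pass to a weakly convergent subsequence. Every $\eta(z,\cdot)$ is constant on the support of the limit. By Condition 2(c), the limit is a point mass at some $\theta^*$. Use the coordinates of Section 7.2 at this point.

Let $m(z)$ minimize $k_z$ on $[-R,R]$. Then $k_z(m(z))\le K\delta^2$. By (9), $m(z)$ is within $K\delta$ of the mean of $\nu(z,\rho)$. Hence $m(z)\to\eta(z,\theta^*)$ uniformly in $z$, and the minimizer is interior. By (8) and (9) it is unique, and so it is continuous in $z$.

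*Step 2: the cost of a pair at one point.* Choose $\epsilon\in(0,\frac14)$ so small that
$$\frac{1+5\epsilon}{1-\epsilon}\Big(1-\frac\kappa3\Big)\le\frac{1-\epsilon}{1+\epsilon}. \tag{15}$$
Define
$$\varphi_z(c,v)=\frac2\mu\big\{\lambda k_z(m(z)+c+v)+(1-\lambda)k_z(m(z)+c-v)-k_z(m(z))\big\}.$$
This function and its gradient vanish at the origin. By (8) and $\lambda\to\frac12$, there is a fixed small $r>0$ such that, eventually, its Hessian is within $2\epsilon$ of twice the identity, in operator norm, on $|c|+|v|\le r$. Take $r$ small enough also for Section 7.2 to apply. On this set,
$$(1-\epsilon)(c^2+v^2)\le\varphi_z(c,v)\le(1+\epsilon)(c^2+v^2). \tag{16}$$

Let $a(z)$ minimize $\varphi_z(\cdot,\delta)$ on this set, and let $B(z)$ be the minimum. By strict convexity $a(z)$ is unique, hence continuous in $z$. By (16), $|a(z)|<\delta$ and $|B(z)-\delta^2|\le\epsilon\delta^2$. The gradient of $\varphi_z$ at $(a(z),\delta)$ is therefore within $4\epsilon\delta$ of $(2a(z),2\delta)$. Its first coordinate is zero, so $|a(z)|\le2\epsilon\delta$.

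Write $v^+$ and $v^-$ for the positive and negative parts of $v$. On $|c|+|v|\le r$,
$$\varphi_z(c,v)\ge B(z)-(1+5\epsilon)\{\delta^2-(v^+)^2\}^++(1-\epsilon)(v^-)^2+\tfrac14\{c-a(z)\}^2. \tag{17}$$
To see this for $v\ge0$, expand about $(a(z),\delta)$. If $v\ge\delta$, the linear term is nonnegative. If $0\le v<\delta$, the terms in $v$ lose at most
$$(2+4\epsilon)\delta(\delta-v)-(1-\epsilon)(\delta-v)^2\le(1+5\epsilon)(\delta^2-v^2).$$
For $v<0$, use (16) together with $\frac14\{c-a(z)\}^2\le\frac12c^2+2\epsilon^2\delta^2$.

*Step 3: choosing the support.* Write $m(\mathbf x)=(m(x_j))_j$ and $a(\mathbf x)=(a(x_j))_j$. On a small closed ball about $\mathbf x^*$ in the free coordinates, consider
$$\mathbf x\mapsto\chi\big(\vartheta(\mathbf x,m(\mathbf x)),\,a(\mathbf x),\,\delta\big).$$
This map is continuous. By Step 1, $\vartheta(\mathbf x,m(\mathbf x))\to\theta^*$ uniformly, so the map converges uniformly to $\mathbf x^*$. Brouwer's theorem eventually gives a fixed point $\mathbf x$, and $\mathbf x\to\mathbf x^*$.

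Denote the values at $x_j$ by $m_j,a_j,B_j,\varphi_j,k_j$. By (13),
$$g_i(\mathbf x,\mathbf m+a_ie_i,\delta e_i)=0,\qquad i=1,\dots,p. \tag{18}$$

*Step 4: an inequality for every pair.* Take $(\theta,\theta')\in\mathcal P$. Write its mean vectors at $\mathbf x$ as $\mathbf m+\mathbf c+\mathbf v$ and $\mathbf m+\mathbf c-\mathbf v$. The claim is that
$$\sum_j\frac{\varphi_j(c_j,v_j)}{B_j}\ge1. \tag{19}$$

Every term is nonnegative, since $m_j$ minimizes $k_j$ on $[-R,R]$. If $|c_j|+|v_j|>r$ for some $j$, then (9) bounds $\varphi_j(c_j,v_j)$ below by a positive constant. Since $B_j\to0$, (19) follows.

Otherwise the two parameters are $\vartheta(\mathbf x,\mathbf m+\mathbf c\pm\mathbf v)$. By (11), some $z$ satisfies $\sum_jv_j\Lambda_j(z)\ge\delta$, where $\Lambda_j$ has arguments $(\mathbf x,\mathbf m+\mathbf c,\mathbf v)$. For an index $i$, put
$$T=\{\delta^2-(v_i^+)^2\}^+,\qquad S=|\mathbf v|^2-(v_i^+)^2,\qquad N=|\mathbf c-a_ie_i|^2.$$
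It will be shown that some $i$ satisfies
$$T\le(1-\kappa/3)S+K\delta^2N. \tag{20}$$

If $z\notin\bigcup_iU_i$, then Lemma 7.1 and Cauchy–Schwarz give $\delta^2\le(1-\kappa)|\mathbf v|^2$, and any $i$ will do.

Suppose that $z\in U_i$. One may assume $v_i<\delta$, since otherwise $T=0$. Then $|\mathbf v-\delta e_i|^2\le2T+2S$. By (18) and smoothness,
$$|g_i(\mathbf x,\mathbf m+\mathbf c,\mathbf v)|^2\le K(N+T+S).$$
Apply (12) with $u_j=\Lambda_j$. Its right side is at most $1+|g_i|^2/\kappa$. Since $\Lambda_i(z)>0$, Cauchy–Schwarz gives
$$\delta^2\le\{1+K(N+T+S)\}\Big\{(v_i^+)^2+\frac S{1+\kappa}\Big\}.$$
Therefore $T\le S/(1+\kappa)+K\delta^2(N+T+S)$, which implies (20) for small $\delta$.

Now apply (17) at $x_i$ and (16) at the other support points:
$$\delta^2\Big\{\sum_j\frac{\varphi_j(c_j,v_j)}{B_j}-1\Big\}\ge\frac{1-\epsilon}{1+\epsilon}S-\frac{1+5\epsilon}{1-\epsilon}T+\frac N5 .$$
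By (15) and (20) the right side is nonnegative for small $\delta$, uniformly over pairs. This proves (19).

*Step 5: conclusion.* Averaging (19) over $\rho$ shows that $\mathrm E_\rho\varphi_j\ge B_j/p$ for some $j$. Using (3) twice,
$$\begin{aligned}H(\nu(x_j,\rho))&=k_j(m_j)+\frac\mu2\mathrm E_\rho\varphi_j\\&\ge\frac{p-1}pk_j(m_j)+\frac\lambda pk_j(m_j+a_j+\delta)+\frac{1-\lambda}pk_j(m_j+a_j-\delta)\\&\ge h(\lambda_\delta,a_j)\ \ge\ I_p(\delta).\end{aligned}$$
This contradicts (14).

**Least favorable pairs.** Now use the coordinates at $\theta^*=\theta_0$. Put $a=a_\delta$ and
$$\mathbf x=\chi(\theta_0,(a,\dots,a),\delta),\qquad\mathbf m=\eta(\mathbf x,\theta_0),\qquad\theta_i^\pm=\vartheta(\mathbf x,\mathbf m+(a\pm\delta)e_i).$$
These parameters lie within $K\delta$ of $\theta_0$, and hence in $\Theta$. The means of the $i$th pair differ by $2\delta$ at $x_i$, so $(\theta_i^+,\theta_i^-)\in\mathcal P$. Write
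$$\eta(z,\theta_i^\pm)=M_i(z)\pm\delta u_i(z).$$

By (11), $u_i=\Lambda_i(\cdot\,;\mathbf x,\mathbf m+ae_i,\delta e_i)$, and (13) gives $\nabla u_i(x_i)=0$. Lemma 7.1 shows that $\sum_ju_j^2\le1-\kappa$ outside $\bigcup_iU_i$. On $U_i$ it gives $\frac12\le u_i\le1$ and
$$1-u_i(z)^2\ge(1+\kappa)\sum_{j\ne i}u_j(z)^2+\kappa|z-x_i|^2. \tag{21}$$
Also $M_j(x_i)=m_i+a1\{i=j\}$. Since $a=O(\delta^2)$, Taylor expansion gives $M_j-\eta(\cdot,\theta_0)=O(\delta^2)$ in $C^1(\mathcal X)$.

For $z\in U_i$ define $q_z(y)=q^*(y-M_i(z)+a)$. Elsewhere let $q_z=f_{\eta(z,\theta_0)}$. Put
$$d_j(z)=\max_\pm D\big(q_z\,\|\,f_{\eta(z,\theta_j^\pm)}\big).$$
The claim is that
$$\sum_jd_j(z)\le pI_p(\delta)\qquad(z\in\mathcal X). \tag{22}$$

Outside $\bigcup_iU_i$ the sum is at most $\frac12\mu\delta^2(1-\kappa)+O(\delta^3)$, which suffices.

Let $z\in U_i$, and fix $\epsilon>0$ with $(1-\epsilon)(1+\kappa)\ge1+\epsilon$. By (8) and (10), $k'(b)=\mu b\{1+o(1)\}$ uniformly for $|b|\le K\delta$. Since $u_i\ge\frac12$ and $a=O(\delta^2)$,
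$$d_i(z)=\max_\pm k(a\pm\delta u_i(z))\le k(a+\delta)-\tfrac12\mu\delta^2(1-\epsilon)\{1-u_i(z)^2\}.$$
For $j\ne i$ the arguments of $k$ are $M_j(z)-M_i(z)+a\pm\delta u_j(z)$. Both $M_j-M_i+a$ and $u_j$ vanish at $x_i$. They are therefore bounded by $K\delta^2|z-x_i|$ and $K|z-x_i|$, respectively. Hence
$$d_j(z)\le k(0)+\tfrac12\mu\delta^2\{(1+\epsilon)u_j(z)^2+K\delta|z-x_i|^2\}.$$
Summing these bounds and using (10) and (21) proves (22).

For the uniform measure $\rho$ on these $p$ pairs, (3) and (22) give $H(\nu(z,\rho))\le I_p(\delta)$ for all $z$. ∎

The same pairs satisfy
$$\sum_jC(\delta|u_j(z)|)\le C(\delta)\qquad(z\in\mathcal X). \tag{23}$$
Indeed, $C'(v)=\mu v\{1+O(v)\}$. On $U_i$ the sum is thus at most
$$C(\delta)-\tfrac12\mu\delta^2\Big[(1-\epsilon)(1-u_i^2)-(1+\epsilon)\sum_{j\ne i}u_j^2\Big],$$
and (21) applies. Elsewhere it is at most $\frac12\mu\delta^2(1-\kappa)+O(\delta^3)$.

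### 7.4 Proof of Proposition 4.1

The set $\hat\Theta$ is compact and contains no pair from $\mathcal P$. Hence the band covers $\eta(\cdot,\theta)$ whenever $\theta\in\hat\Theta$. The design is a deterministic function of the responses, whose joint density is $\mathcal L_n(\theta)$. Therefore
$$\alpha_n(\theta)\le\int\mathcal L_n(\theta)1\{\mathcal L_n(\theta)<2\tau\}\,d\mathbf y\le2\int\tau\,d\mathbf y.$$

Define
$$\Phi_t=\Big[\sum_{\mathcal P_n}\{\mathcal L_t(\theta)^\lambda\mathcal L_t(\theta')^{1-\lambda}\}^\beta\Big]^{1/\beta}.$$
A minimum is at most a geometric mean, $\eta$ is Lipschitz, and $\mathcal P_n$ is an $n^{-1}$-net of $\mathcal P$. It follows that
$$\tau\le\Phi_n\prod_{t=1}^ne^{KG(y(t))/n}.$$

Given the past, put $x=x(t+1)$, $y=y(t+1)$ and
$$Z=\lambda\ell(y-\eta(x,\theta))+(1-\lambda)\ell(y-\eta(x,\theta')).$$
Then $A(y):=\Phi_{t+1}/\Phi_t=(\mathrm E_{\rho_t}e^{\beta Z})^{1/\beta}\le F(y)$. Let $A_0(y)=\exp(\mathrm E_{\rho_t}Z)$. The choice of $x$ ensures that $\int A_0\,dy\le e^{-J}$.

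Over pairs, $Z$ has range at most $2RG(y)$. Hoeffding's lemma gives $A_0\ge A\exp(-\beta R^2G^2/2)$, and so $A\le A_0+\beta R^2FG^2/2$. By Condition 1, for all large $n$,
$$\int e^{KG/n}A\,dy\le\int A\,dy+\int F(e^{KG/n}-1)\,dy\le e^{-J}+K\beta .$$

Integrate out $y(n),\dots,y(1)$ in turn. Since $J$ is bounded and $|\mathcal P_n|\le Kn^{2p}$,
$$\alpha_n(\theta)\le2|\mathcal P_n|^{1/\beta}(e^{-J}+K\beta)^n\le\exp\{-nJ+K\sqrt{n\log n}\}.$$
Increasing $K$ covers the remaining values of $n$. ∎

### 7.5 Proof of Theorem 3.1

Part (i) follows from Theorem 3.3 and Proposition 4.1.

The lower bounds use a change of measure. Let $(q_z)$ be any measurable family of densities of the form $q_\nu$, with $\nu$ supported in $[-R,R]$. Define $d_j$ from it as in Section 7.3. Let $Q$ be the law of the experiment when the given design is run and responses at $z$ are drawn from $q_z$.

Put $W^\pm=\log(dQ/dP_{\theta_j^\pm})$. Under $Q$, each $W^\pm$ is a sum of conditional divergences plus a martingale. By (7), the martingale has variance at most $Kn$. Every band misses one member of the pair, so Jensen's inequality gives
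$$\alpha_n(\theta_j^+)+\alpha_n(\theta_j^-)\ge\mathrm E_Qe^{-\max_\pm W^\pm}\ge\exp\Big\{-\mathrm E_Q\sum_{t=1}^nd_j(x(t))-K\sqrt n\Big\}. \tag{24}$$

For (ii), use the family in (22). Some $j$ then has $\mathrm E_Q\sum_td_j(x(t))\le nI_p(\delta)$.

For (iii), use a separate family for each $j$. Let $q_z$ be the Chernoff density between the means $\eta(z,\theta_j^\pm)$, so that $d_j(z)=C(\delta|u_j(z)|)$. The law of the points of a fixed design is the same under all $p$ families. By (23), some $j$ has $\mathrm E\sum_td_j(x(t))\le nC(\delta)/p$. ∎

### 7.6 Proof of Theorem 3.2

Run the AOD under the law $Q$ given by the Chernoff densities of the first pair, and put $k_z(b)=D(q_z\|f_b)$.

This function has the same value, at most $K\delta^2$, at the two points $M_1(z)\pm\delta u_1(z)$. By (8), its second derivative between them is $\mu+O(\delta^{1/2})$. Its minimizer is therefore within $O(\delta^{3/2})$ of $M_1(z)$, and hence of $\eta(z,\theta_0)$. If $u_1(z)=0$, the minimizer is $M_1(z)$ itself.

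By (8) and (9), $k_z-\min k_z$ lies between two positive multiples of the squared distance to the minimizer on $[-R,R]$. Hence
$$k_z(\eta(z,\theta))-k_z(\eta(z,\theta_0))\ge K^{-1}\{\eta(z,\theta)-\eta(z,\theta_0)\}^2-K\delta^3. \tag{25}$$

The left side of (25) is the conditional mean of an increment of $\log\{\mathcal L_t(\theta_0)/\mathcal L_t(\theta)\}$. The increments have bounded conditional variances, so the martingale strong law applies for each $\theta$. They are Lipschitz in $\theta$ with constants $KG(y(t))$, whose running averages are almost surely bounded. The strong law therefore holds uniformly on $\Theta$.

The log ratio is nonpositive at $\hat\theta$. Thus (6) and (25) give $\limsup|\hat\theta-\theta_0|^2\le K\delta^3$, $Q$-almost surely.

Since $\chi$ is smooth and even in $\delta$, the nodes $\mathbf x$ of the least favorable pairs equal $\chi(\theta_0,0,0)+O(\delta^2)$. By Lemma 7.2, every sufficiently late run lies within $K\delta^{3/2}$ of $\mathbf x$. In such a run the point near $x_1$ contributes at most $C(\delta)$ to $\sum_td_1(x(t))$. Each other point has $|u_1|\le K\delta^{3/2}$ and contributes at most $K\delta^5$.

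As $d_1$ is bounded, Fatou's lemma gives
$$\limsup_{n\to\infty}\frac1n\mathrm E_Q\sum_{t=1}^nd_1(x(t))\le\frac{C(\delta)}p+K\delta^5.$$
The result follows from (24). ∎

### 7.7 Proof of Proposition 5.1

Zeros are counted with multiplicity. A nonzero function $\sum_iP_i(x)e^{b_ix}$, with polynomials $P_i$ and distinct real $b_i$, has at most $\sum_i(\deg P_i+1)-1$ real zeros.

*Michaelis–Menten.* Let $w$ be $x/(\theta_2+x)$ rescaled to range over $[0,1]$. The components of $\dot\eta$ span $w$ and $w^2$. With nodes $\frac12$ and $1$, the Lagrange functions are $4w(1-w)$ and $w(2w-1)$. Then
$$1-V=(2w-1)^2(1-w)(1+5w),$$
which gives (a) and (b).

*Decay.* Rescale so that $\theta_2=1$. The components of $\dot\eta$ span $1-e^{-x}$ and $xe^{-x}$. The derivative of the variance function of a $D$-optimal design has at most four zeros, one of them at $0$. Three global maxima would force five zeros. So there are exactly two, $x_1<x_2$, and they form the support.

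A degenerate maximum at $x_1$ would also force five zeros. Finally, $L_2$ vanishes at $0$ and $x_1$, and the only zero of $L_2'$ lies between them. Thus $V'(x_2)=2L_2'(x_2)\ne0$ and $x_2=x_{\max}$. This gives (a) and (b).

In both models $\partial\log\eta/\partial\theta_2$ is strictly monotone in $x>0$. The means at any two distinct positive points therefore determine $\theta$, with nonsingular Jacobian.

*Compartmental.* Write $a=\theta_2$ and $b=\theta_3$. A nonzero difference of two mean functions has at most three zeros, one of them at $0$. The same is true of a nontrivial combination of the components of $\dot\eta$. So the means at any three distinct positive points determine $\theta$, with nonsingular Jacobian.

Choose $0<x_1<x_2<x_3$ in $\mathcal X$ to maximize the absolute determinant of the three gradients. By Cramer's rule, $|L_j|\le1$ on $\mathcal X$.

Each $L_j$ has exactly three real zeros, all simple. Its coefficients of $xe^{-ax}$ and $xe^{-bx}$ are therefore nonzero, and comparing signs at $\pm\infty$ shows that they have the same sign. Consequently
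$$1-V=1-P_1e^{-2ax}-P_2e^{-(a+b)x}-P_3e^{-2bx},$$
where the $P_i$ are quadratics with positive leading coefficients.

With $\partial=d/dx$, the operator $\partial(\partial+2a)^2(\partial+a+b)^2(\partial+2b)^3$ maps $1-V$ to a positive combination of $e^{-2ax}$ and $e^{-(a+b)x}$. By Rolle's theorem, $1-V$ has at most eight real zeros. Its signs at $\pm\infty$ differ, so it has at most seven.

One zero is negative, since $V(0)=0$. There are double zeros at $x_1$ and $x_2$. Either $x_3$ is also a double zero, or $x_3=x_{\max}$ and $V'(x_3)>0$, in which case there is another zero beyond $x_3$. This accounts for all seven zeros, so the multiplicities are exact and (a) holds.

Part (b) can fail only if $x_3=x_{\max}$ is a double zero. In that case $V\le1$ on $[0,\infty)$, which is the excluded case.

In all three models, identifiability gives (c). By Lemma 7.2 the support is continuous in the parameter. Identifiability, nonsingularity and compactness then give (6). ∎

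### 7.8 Proof of Proposition 5.2

The function $h(\cdot,0)$ is concave and symmetric about $\frac12$. The function $h(\frac12,\cdot)$ is even. It is also convex on $\mathbb R$, because marginals of log-concave functions are log-concave [Prékopa (1973)]. Hence $I_p(\delta)=h(\frac12,0)\le h(\frac12,a)$ for every real $a$.

Given $\rho$, there is a design point at which pairs of total mass at least $1/p$ have means $c\pm v$ with $|v|\ge\delta$. By concavity, $\ell(y-c-v)+\ell(y-c+v)$ is nonincreasing in $|v|$. Replace $|v|$ by $\delta$ on mass $1/p$ of these pairs, and by $0$ on all the remaining mass. Then replace $c$ by its average within each of the two groups.

Neither operation increases $H$, the second by Jensen's inequality. The result is $h(\frac12,a)$ for some $a$. Thus $J\ge I_p(\delta)$, and Proposition 4.1 gives (i).

For (ii), use the pairs $\mathbf m\pm\delta e_i$, and at the $j$th point use the even density $q^*$ translated by $m_j$. Then (22) holds with equality. So does (23). Parts (ii) and (iii) now follow from (24) as before.

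Finally, let $f(y)\propto\exp(-y^\zeta/\zeta)$. The unnormalized integrands in (1) and (2) converge almost everywhere to $1\{|y|<1-\delta\}$, and the normalizing constant tends to $2$. By convexity, both integrands are at most $\exp(-y^\zeta/\zeta)\le e^{1-|y|}$. Hence $I_p(\delta)$ and $C(\delta)$ both tend to $-\log(1-\delta)$. ∎
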